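\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[top=0.8in,bottom=1in,left=1.25in,right=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}
\newcommand{\E}{\mathbb E}
\newcommand{\Sph}{\mathbb S^{d-1}}
\newcommand{\TW}{\mathbb T_W}
\newcommand{\fL}{f_{\mathcal L}}
\newcommand{\err}{\operatorname{err}}

\title{Dating the nodes of a Markov random geometric graph:\\
A sharp threshold from a single snapshot}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how to recover the past of a Markov Random Geometric Graph (MRGG) from one snapshot in which the arrival times of the $n$ nodes have been erased. We prove that this problem has an all-or-nothing threshold. It is governed by the sum $\beta(K)$ of the fourth powers of the singular values of the kernel $\sqrt{K(x,y)}$, where $K$ is the latent transition density.

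If $\beta(K)\geq n^{-2+\epsilon}$, every estimated order is asymptotically independent of the true one. If $\beta(K)\leq n^{-2-\epsilon}$, a polynomial-time algorithm finds every arrival time within $n^{o(1)}$, up to time reversal. Under regularity conditions it needs neither the envelope nor the latitude function. For von Mises--Fisher jumps, the transition occurs when the dimension is an explicit multiple of $\log n$.

The threshold is not specific to the sphere. We prove it for the shuffled trajectory of every stationary Markov chain, reversible or not, that has a transition density and mixing time $n^{o(1)}$.
\end{abstract}

\section{Introduction}

A growth model describes how a network is built one node at a time. Often only the final network is available, and the order in which its nodes arrived is unknown. Recovering this order is a basic task of network archaeology~\cite{NK11}. In the models usually studied, old nodes can be recognised because they have large degrees or central positions.

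Duchemin and De Castro~\cite{DDC} introduced a growth model of a different kind, in which the latent positions of successive nodes form a Markov chain. Their estimator of the latent dynamic reads the estimated distances between consecutive nodes, and their test of dependence and their link predictor are built on it. All three therefore take the arrival order as an input. In their model the latent position of a node has the same law whatever its age, so the order can only be found by reassembling the latent trajectory. We determine when this is possible.

\paragraph{Markov random geometric graphs}
Let $d\geq3$, let $\pi$ be the uniform probability measure on $\Sph$, and draw $X_1\sim\pi$. Given the past, draw $r_i\in[-1,1]$ from a density $\fL$, the \emph{latitude function}, and then $X_i$ uniformly among the points with $\langle X_i,X_{i-1}\rangle=r_i$. The transition density with respect to $\pi$ is
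\[
K(x,y)=(\fL/f_0)(\langle x,y\rangle),
\]
where $f_0$ is the density of one coordinate of a uniform point. Given the positions, the edges are independent, with
\[
A_{i,j}\sim\mathrm{Ber}\big(\zeta_nW(X_i,X_j)\big),\qquad W(x,y)=\mathbf p(\langle x,y\rangle),\qquad i<j.
\]
Here $\mathbf p:[-1,1]\to[0,1]$ is the \emph{envelope function} and $\zeta_n\in(0,1]$ is a sparsity parameter. All parameters may depend on $n$.

\paragraph{Dating the nodes of a snapshot}
Let $\sigma$ be an independent uniform permutation of $[n]$. The node with label $v$ arrived at time $\sigma(v)$ and has position $Y_v=X_{\sigma(v)}$. We observe the \emph{snapshot} $(A_{\sigma(u),\sigma(v)})_{u,v}$ and we seek a permutation $\hat\sigma$ close to $\sigma$. The chain is reversible, so the direction of time cannot be identified, and we set
\[
\err(\hat\sigma):=\max_v|\hat\sigma(v)-\sigma(v)|\;\wedge\;\max_v|\hat\sigma(v)-(n+1-\sigma(v))|.
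\]
We say that \emph{the history is lost} if, for every estimator $\hat\sigma$, possibly randomised and using the true parameters,
\[
\frac1n\sum_v\delta_{(\sigma(v)/n,\,\hat\sigma(v)/n)}\longrightarrow\text{Lebesgue measure on }[0,1]^2,\quad\text{weakly in probability.}
\]
This is the behaviour of a blind guess.

Consider two jumps $x\to y$ and $x'\to y'$ made at distant times. They can be mistaken for $x\to y'$ and $x'\to y$. The Hellinger affinity between these two explanations is
\begin{equation}\label{eq:beta}
\beta(K):=\int\sqrt{K(x,y)K(x',y')K(x,y')K(x',y)}\;d\pi^{\otimes4},
\end{equation}
and there are of order $n^2$ pairs of jumps. We show that this one ambiguity decides the whole problem. When $n^2\beta(K)$ is polynomially large, the history is lost. When it is polynomially small, all nodes can be dated within $n^{o(1)}$ in polynomial time.

\paragraph{Previous works.}
Rigorous results in network archaeology mostly concern trees. They deal with finding the root~\cite{BDL17}, also in geometric trees~\cite{BMMS}, and with estimating arrival times~\cite{BGLS,BBJ}. For geometric graphs with independent latent points, the spectrum and the latent distances are estimated in~\cite{CLP,AC19,MWX}; see~\cite{survey} for a survey that includes MRGGs. Finding the most likely order of the states of a Markov chain is NP-hard in the worst case~\cite{Tsai}.

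Three earlier thresholds are close to ours. Bagaria, Ding, Tse, Wu and Xu~\cite{BDTWX} found the threshold for exact recovery of a hidden Hamiltonian cycle when all edge weights are independent. Cullina, Mittal and Kiyavash~\cite{CMK} studied the matching of two databases made of independent pairs. They introduced $-\log\beta$ under the name \emph{cycle mutual information}, and showed that exact matching is possible when $n^2\beta\to0$, with a converse for product distributions. Finally, the threshold for assembling an i.i.d.\ sequence from its subwords is known~\cite{DFS,AMRW,MBT}; it concerns one particular Markov chain.

These arguments do not cover a general chain. States at nearby times are strongly dependent, and a trajectory may have exponentially many plausible local reorderings, which defeats a union bound over permutations. To our knowledge, no sharp threshold was known for ordering a general Markov chain or the nodes of an MRGG. We show that every large dating error is witnessed by a bounded number of nodes, and we bound the probability of each witness by a product of operator norms.

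\paragraph{Outline}
Section~\ref{sec:chain} gives the threshold and the algorithm for a general chain whose states are observed. Section~\ref{sec:graph} treats the MRGG, where only the graph is observed. Section~\ref{sec:app} contains examples and Section~\ref{sec:disc} discusses the limits of the results. The longer proofs are in the Appendix.

\paragraph{Notations.}
For an operator, $\|\cdot\|$ is the operator norm and $\|\cdot\|_q$ is the $\ell_q$ norm of the singular values. Thus $\|M\|_2$ is the $L^2$ norm of the kernel, $\|M\|\leq\|M\|_4\leq\|M\|_2$, and $\|MM'\|_2\leq\|M\|_4\|M'\|_4$. Integrals over states are taken with respect to products of $\pi$. A quantity is \emph{negligible} if it is $\mathcal O(n^{-C})$ for every fixed $C$. Inequalities are claimed for $n$ large enough.

\section{Dating a shuffled Markov chain}\label{sec:chain}

In this section $(E,\pi)$ is any standard Borel probability space, $K$ is a transition density with respect to $\pi$ that leaves $\pi$ invariant, and $X_1,\dots,X_n$ is the stationary chain. Both $(E,\pi)$ and $K$ may depend on $n$. We observe the shuffled states $(Y_v)_{v\in[n]}$. If $M$ is the operator with kernel $\sqrt{K(x,y)}$, then $\beta(K)=\|M\|_4^4\in(0,1]$.

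Let $\tau\geq1$ be an integer that bounds the mixing time, so that $\sup_x\|K^\tau(x,\cdot)\pi-\pi\|_{TV}\leq1/4$. The distance at time $t$ is then at most $2^{-\lfloor t/\tau\rfloor}$. Put
\[
\ell:=\lceil\tau\log^2n\rceil.
\]
We use the following \emph{decoupling} property throughout. Split a set of times into parts at mutual distance at least $\ell/5$. Then the joint law of the states differs negligibly, in total variation, from the product of the laws of the parts. To see this, cut the set at all gaps of length at least $\ell/5$. By the Markov property, both laws are within $n2^{-\lfloor\ell/(5\tau)\rfloor}$ of the product over the resulting runs.

\subsection{The threshold}

\begin{theorem}\label{thm:main}
Fix $\epsilon\in(0,1]$.
\begin{itemize}
\item[(a)] If $n^2\beta(K)/(\tau^2\log^6n)\to\infty$, the history is lost.
\item[(b)] If $\tau=n^{o(1)}$ and $\beta(K)\leq n^{-2-\epsilon}$, there is an estimator such that, with probability tending to one,
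\[
\err(\hat\sigma)\leq(\tau\log n)^{C/\epsilon},
\]
where $C$ is a universal constant. It is computed with $n^{\mathcal O(1/\epsilon)}$ arithmetic operations and evaluations of the $j$-step densities $K^j$.
\end{itemize}
\end{theorem}

\noindent\textbf{Remark.} The theorem assumes no reversibility, symmetry, smoothness or bound on $K$. The error in (b) cannot be zero in general: a lazy random walk repeats its states, and equal states cannot be ordered.

\smallskip
Part (a) is proved in Appendix~\ref{app:lost}. The rest of this section is devoted to part (b).

\subsection{The Local Consistency Dating algorithm}

Set
\[
N:=\lceil20/\epsilon\rceil,\qquad R:=\ell^{21N+6},\qquad L:=100\,\ell R,\qquad D:=15N.
\]
The numbers $N$ and $D$ are constants, and $L=n^{o(1)}$.

\paragraph{Shapes.}
Let $\mathbf s=(s_1,\dots,s_k)$ be $k\leq2N$ distinct times, and put $s_0=1$ and $s_{k+1}=n$. The \emph{shape} $S$ of $\mathbf s$ records which differences $s_i-s_j$, $0\leq i,j\leq k+1$, are at most $L$ in absolute value, together with the values of those differences. Linking such indices $i,j$ splits $\{0,\dots,k+1\}$ into connected \emph{groups}. Let $\dim S$ be the number of groups that contain neither $0$ nor $k+1$. There are $n^{o(1)}$ shapes, and at most $n^{\dim S}$ tuples have shape $S$.

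Let $g_{K,S}$ be the product over the groups of the joint density of the states $X_{s_i}$, $1\leq i\leq k$, in the group. By decoupling, it differs negligibly in $L^1$ from the density of $X_{\mathbf s}=(X_{s_1},\dots,X_{s_k})$.

\paragraph{Obstructions.}
To compare two datings, we represent a node by the point $z=(z^1,z^2)\in[n]^2$ formed by its two dates. We call $z^\iota$ its time on \emph{side} $\iota$, or its $\iota$-time. A \emph{configuration} is a set of points whose times are distinct on each side.

An \emph{edge of side $\iota$} is a pair of points whose $\iota$-times are consecutive. Its \emph{base} is the smaller of these two times. Its \emph{stretch} is the distance between the times of its endpoints on the other side, and it is \emph{stretched} if the stretch exceeds $\ell$. It \emph{straddles} a point $z$ if, on that other side, the time of $z$ lies strictly between the times of its endpoints.

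\begin{definition}\label{def:comb}
A \emph{comb} consists of $N$ edges $(a_j,b_j)$ of the same side, such that $\|a_i-a_j\|_\infty\leq L$ for all $i,j$, and such that on the other side each $a_j$ is at distance more than $\ell$ from every $b_i$ and from every $a_i$ with $i\neq j$.
\end{definition}

\begin{definition}\label{def:zigzag}
A \emph{zigzag} of length $m\leq N$ is a sequence of edges $e_k=(a_k,b_k)$, $1\leq k\leq m$, of alternating sides, such that
\begin{itemize}
\item[(Z1)] $\|b_k-a_{k+1}\|_\infty\leq\ell R$ for $k<m$;
\item[(Z2)] the bases of two edges of the same side are more than $L/2$ apart.
\end{itemize}
Let $\iota$ be the side opposite to that of $e_m$. The point $b_m$ is \emph{tied} if its $\iota$-time is within $L$ of $1$, of $n$, or of the base of some $e_k$ of side $\iota$. The same definition, with $e_1$, applies to $a_1$. The zigzag is \emph{closed} if
\begin{itemize}
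\item[(Z3)] $a_1$ and $b_m$ are tied, and some $e_k$ has stretch larger than $L$;
\item[(Z4)] $e_m$ is stretched or straddles $a_{m-1}$, and $e_1$ is stretched or straddles $b_2$;
\item[(Z5)] when $m=3$, at least one of $e_1,e_3$ is stretched.
\end{itemize}
\end{definition}

Edges may share endpoints. An \emph{obstruction} is a configuration formed by the endpoints of a comb, of a zigzag of length $N$, or of a closed zigzag. Listing its points in any order gives a tuple of times on each side, hence a pair of shapes. We call these pairs \emph{critical}. They do not depend on the data and can be listed in time $n^{\mathcal O(N)}$. If $(S,S')$ is critical, so is $(S',S)$.

\paragraph{The algorithm.}
The input is a \emph{score} $\hat q_S(\mathbf v)\geq0$ for each shape $S$ and each tuple $\mathbf v$ of distinct nodes of the corresponding length. When $K$ and the states are known, we take $\hat q_S(\mathbf v)=g_{K,S}(Y_{\mathbf v})$. A \emph{partial dating} is an injection from a set of nodes into $[n]$. It is \emph{rejected} if it gives to some tuple $\mathbf v$ times of shape $S$, and
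\begin{equation}\label{eq:reject}
n^{\dim S}\,\hat q_S(\mathbf v)\leq n^{\dim S'}\,\hat q_{S'}(\mathbf v)\qquad\text{for some critical pair }(S,S').
\end{equation}
Instead of searching for a complete dating that is not rejected, Algorithm~\ref{alg} enforces local consistency. This is a two-sided version of a standard procedure in constraint satisfaction~\cite{KV}. It takes $n^{\mathcal O(D)}$ operations.

\begin{algorithm}[ht]
\caption{Local Consistency Dating (LCD).}\label{alg}
\textbf{Data:} Scores $\hat q_S(\mathbf v)$, parameters $\epsilon$ and $\tau$.
\begin{algorithmic}[1]
\STATE Let $\mathcal F$ be the set of non-rejected partial datings of at most $D$ nodes.
\WHILE{some $P\in\mathcal F$ with $|P|<D$ has, for some node or some time, no extension in $\mathcal F$ that uses this node or this time}
\STATE Delete $P$ and all its extensions from $\mathcal F$.
\ENDWHILE
\STATE Let $H$ be the graph joining two nodes if some $P\in\mathcal F$ gives them consecutive times.
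\STATE Choose any node $v_0$, and a node $v_1$ farthest from $v_0$ in $H$.
\end{algorithmic}
\textbf{Return:} The ranking $\hat\sigma$ of the nodes by distance to $v_1$ in $H$, with ties broken arbitrarily.
\end{algorithm}

\subsection{Theoretical guarantees}

For the application to graphs we must allow an unknown kernel and imprecise scores.

\smallskip
\noindent\textbf{Assumption A} The true kernel $K$ belongs to a class $\mathcal K$ of transition densities, each with invariant law $\pi$, mixing time at most $\tau=n^{o(1)}$, and $\beta\leq n^{-2-\epsilon}$. For some $\Theta=n^{o(1)}$ and every shape $S$, there is a subclass $\mathcal K_S$ of at most $\Theta$ kernels such that
\[
g_{K,S}\leq\Theta\,q_S,\qquad\text{where }q_S:=\max_{K'\in\mathcal K_S}g_{K',S}.
\]

The scores are called \emph{accurate} if $\Theta^{-1}q_S(Y_{\mathbf v})\leq\hat q_S(\mathbf v)\leq\Theta\,q_S(Y_{\mathbf v})$ for all $S$ and $\mathbf v$.

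\begin{theorem}\label{thm:alg}
Under Assumption A, the following holds with probability at least $1-n^{-\epsilon/6}$. For every choice of accurate scores, Algorithm~\ref{alg} returns $\hat\sigma$ with $\err(\hat\sigma)\leq3L^3$.
\end{theorem}

Theorem~\ref{thm:main}(b) is the case $\mathcal K=\{K\}$, $\Theta=1$.

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Call a nonempty family $\mathcal F$ of configurations \emph{consistent} if it is closed under taking subsets and has the following extension property: for every $P\in\mathcal F$ with $|P|<D$, every side $\iota$ and every $t\in[n]$, some member of $\mathcal F$ contains $P$ and a point of $\iota$-time $t$. We use a probabilistic lemma and a deterministic lemma, proved in Appendices~\ref{app:prob} and~\ref{app:comb}.

\begin{lemma}\label{lem:prob}
For every critical pair $(S_1,S_2)$ and all $K_1,K_2\in\mathcal K$,
\[
\int\min\big(n^{\dim S_1}g_{K_1,S_1},\;n^{\dim S_2}g_{K_2,S_2}\big)\leq n^{-\epsilon/5}.
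\]
\end{lemma}

\begin{lemma}\label{lem:comb}
A consistent family that contains an edge of stretch larger than $L$ contains an obstruction.
\end{lemma}

For a critical pair $(S,S')$, let $F_{S,S'}=\{x:n^{\dim S}q_S(x)\leq\Theta^2n^{\dim S'}q_{S'}(x)\}$. Up to a negligible term, the probability that $X_{\mathbf s}\in F_{S,S'}$ for some $\mathbf s$ of shape $S$ is at most
\[
n^{\dim S}\int_{F_{S,S'}}g_{K,S}\leq\Theta^3\int\min\big(n^{\dim S}q_S,\,n^{\dim S'}q_{S'}\big)\leq\Theta^5n^{-\epsilon/5},
\]
by Lemma~\ref{lem:prob}. There are $n^{o(1)}$ critical pairs, so with probability at least $1-n^{-\epsilon/6}$ this happens for none of them. We work on that event. With accurate scores, no restriction of $\sigma$ is then rejected. Since these restrictions extend one another, none is ever deleted.

Represent each surviving partial dating $P$ by the configuration of the points $(\sigma(v),P(v))$. This gives a consistent family. Suppose that it contains an obstruction, with nodes $\mathbf v$ and shapes $(S,S')$. The true dating is not rejected, so $n^{\dim S}\hat q_S(\mathbf v)>n^{\dim S'}\hat q_{S'}(\mathbf v)$. Then $P$ is rejected through the critical pair $(S',S)$, a contradiction. By Lemma~\ref{lem:comb}, no edge has stretch larger than $L$.

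Identify now the nodes with their true times. The graph $H$ contains every pair $\{t,t+1\}$ and only pairs at distance at most $L$. If $u\leq s$ and $t>s+2L^2$, a shortest path from $u$ to $t$ visits $[s,s+L)$, and so
\[
d_H(u,t)\geq d_H(u,s)-L+(t-s-L)/L>d_H(u,s).
\]
The same holds after reflection. Hence $v_1$ is within $2L^2$ of an end of $[n]$, say of $1$. A node $s\geq v_1$ can be misordered only with nodes that are within $2L^2$ of $s$ or smaller than $v_1$. A node $s<v_1$ has $d_H(v_1,s)\leq2L^2$, so its rank is at most $v_1+2L^3$. In both cases the error is at most $3L^3$.
\end{proof}

\section{Dating the nodes of an MRGG}\label{sec:graph}

We return to the sphere. The integral operator $\TW$ with kernel $W$ has an eigenvalue $p_k^*$ on the spherical harmonics of degree $k$. These spaces have dimensions $d_0=1$, $d_1=d$, and $d_k>d$ for $k\geq2$. If $\lambda_k$ denotes the corresponding eigenvalue for the kernel $\sqrt{(\fL/f_0)(\langle x,y\rangle)}$, then
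\[
\beta(K)=\sum_{k\geq0}d_k\lambda_k^4.
\]
As in~\cite{AC19,DDC}, we use the gap $\Delta^*:=\inf_{k\neq1}|p_1^*-p_k^*|$.

\smallskip
\noindent\textbf{Assumption B} For some integer $\Gamma=n^{o(1)}$ with $\Gamma\geq d\vee\log n$:
\begin{itemize}
\item[(B1)] the mixing time of the latent chain is at most $\Gamma$;
\item[(B2)] $\log K(x,y)$ is a $\Gamma$-Lipschitz function of the geodesic distance between $x$ and $y$;
\item[(B3)] $\Delta^*\geq1/\Gamma$ and $n\zeta_n\geq\Gamma^{10}$.
\end{itemize}
No smoothness of $\mathbf p$ is required, and the degrees may be polylogarithmic.

\begin{theorem}\label{thm:graph}
Fix $\epsilon\in(0,1]$, and suppose that only the snapshot is observed.
\begin{itemize}
\item[(a)] If (B1) holds and $\beta(K)\geq n^{-2+\epsilon}$, the history is lost.
\item[(b)] If Assumption B holds and $\beta(K)\leq n^{-2-\epsilon}$, there is an estimator, depending on $(d,\zeta_n,\Gamma,\epsilon)$ but not on $\mathbf p$ or $\fL$, such that $\err(\hat\sigma)\leq\Gamma^{C/\epsilon}$ with probability tending to one. It runs in time $n^{\mathcal O(1/\epsilon)}$, given a table of $n^{o(1)}$ numbers that depends only on $(n,d,\Gamma,\epsilon)$.
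\end{itemize}
\end{theorem}

We need to locate every node, so a bound in Frobenius norm such as~\cite[Theorem~4]{DDC} is not enough. The next result, proved in Appendix~\ref{app:pos}, adds one refinement step to the eigenvalue clustering idea of~\cite{AC19}.

\begin{proposition}\label{prop:pos}
Under (B1) and (B3), one can compute in polynomial time points $\widehat Y_v\in\Sph$ such that, with probability tending to one, $\max_v\|\widehat Y_v-OY_v\|=\mathcal O(\Gamma^{-2})$ for some orthogonal matrix $O$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:graph}]
The snapshot can be generated from $(Y_v)$ and independent randomness, so (a) follows from Theorem~\ref{thm:main}(a).

For (b), take $\tau=\Gamma$, and let $\mathcal K$ be the class of all isotropic kernels that satisfy (B1), (B2) and $\beta\leq n^{-2-\epsilon}$. The identity $K^j(x,y)=\int K^{j-1}(x,u)K(u,y)\,\pi(du)$ shows that (B2) passes from a kernel to all its powers. For a shape $S$ of length $k$ and $K'\in\mathcal K$, the density $g_{K',S}$ is a product of at most $k-1$ such powers, one for each pair of successive times in a group. It is thus a function of at most $k-1$ geodesic distances, and its logarithm is $\Gamma$-Lipschitz in each of them. The same is true of $\bar g_S:=\sup_{K'\in\mathcal K}g_{K',S}$, which is finite by (B2).

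Divide the range of each distance into at most $4\Gamma$ intervals of length at most $1/\Gamma$. For each resulting cell, store the value of $\bar g_S$ at its centre, and put in $\mathcal K_S$ a kernel that attains at least half of this value there. Then $q_S\leq\bar g_S\leq2e^{2k}q_S$, and Assumption A holds with $\Theta=(4\Gamma)^{2N}$.

Let $\hat q_S(\mathbf v)$ be the stored value for the cell that contains the distances between the estimated points $\widehat Y_{\mathbf v}$. On the event of Proposition~\ref{prop:pos}, it is within a factor $e^{2k}$ of $\bar g_S(Y_{\mathbf v})$. The scores are therefore accurate, and Theorem~\ref{thm:alg} applies.
\end{proof}

\section{Applications}\label{sec:app}

\subsection{The critical dimension for von Mises--Fisher jumps}

Fix $\rho\in(0,1)$, put $a=\rho/(1-\rho^2)$, and consider $K(x,y)\propto e^{ad\langle x,y\rangle}$. As $d$ grows, the inner products $r_i$ concentrate at $\rho$. Let $v\in(0,1)$ be the solution of $2v=a^2(1-v)^2(1+v)$, and define
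\[
J(\rho):=\frac{2\rho^2}{1-\rho^2}+\log(1-\rho^2)-\frac{2v}{1-v}-\frac12\log\big((1-v)^3(1+v)\big).
\]

\begin{corollary}\label{cor:vmf}
Assume that $d/\log n\to c\in(0,\infty)$, $\Delta^*\geq1/\log n$ and $n\zeta_n\geq\log^{11}n$. If $cJ(\rho)<2$, the history is lost. If $cJ(\rho)>2$, the estimator of Theorem~\ref{thm:graph} has $\err(\hat\sigma)\leq(\log n)^{\mathcal O(1)}$ with probability tending to one.
\end{corollary}

The proof is in Appendix~\ref{app:vmf}, where we also check that $J(\rho)>0$ and that the Heaviside envelope $\mathbf p(t)=\mathbf 1_{t\geq0}$ satisfies the gap condition. For $\rho=1/2$, the critical dimension is about $12.55\log n$. Within the assumptions, it depends on neither the envelope nor the sparsity.

\subsection{Fixed latitude function}

Suppose that $d$ and $\fL$ are fixed and that the chain is uniformly ergodic, as in~\cite{DDC}. Then $\tau$ and $\beta(K)>0$ are constants. By Theorem~\ref{thm:main}(a), the history is lost even if the latent positions are revealed. In that regime, the arrival order has to be recorded.

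\subsection{Sequence assembly}

Let $X_i$ be the word of length $q\sim c\log n$ that starts at position $i$ of an i.i.d.\ sequence with fixed letter probabilities $(\alpha_j)$. This chain is not reversible. Its mixing time is at most $q$, and \eqref{eq:beta} gives $\beta(K)=(\sum_j\alpha_j^2)^{q-1}$. Theorem~\ref{thm:main} places the threshold at $c=2/H_2$, where $H_2=-\log\sum_j\alpha_j^2$. This agrees with the classical critical read length~\cite{DFS,AMRW,MBT}.

\section{Discussion}\label{sec:disc}

\subsection{Concluding remarks}

For chains with mixing time $n^{o(1)}$, statistical and polynomial-time recovery have the same threshold. On the polynomial scale, there is no intermediate phase in which arrival times can be estimated only roughly. Algorithm~\ref{alg} serves to prove this and is not meant for practical use, since its exponents are large. When the latitude is unknown, we have not bounded the cost of preparing the data-independent table in Theorem~\ref{thm:graph}.

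\subsection{Future research directions}

We do not describe the whole critical window $n^2\beta(K)=n^{o(1)}$, nor the smallest possible error above the threshold. Our recovery results also exclude chains whose mixing time is a power of $n$, such as walks with polynomially small jumps in fixed dimension. For those, self-intersections at intermediate time scales have to be taken into account.

\clearpage
\appendix

\noindent\textbf{Guidelines for the Appendix}\smallskip\\
\underline{Sections~\ref{app:lost} to~\ref{app:comb}: General Markov chains}\smallskip\\
Section~\ref{app:lost} proves the impossibility result. Sections~\ref{app:prob} and~\ref{app:comb} prove the two lemmas used for Theorem~\ref{thm:alg}. The three sections can be read independently.\smallskip\\
\underline{Sections~\ref{app:pos} and~\ref{app:vmf}: The sphere}\smallskip\\
Section~\ref{app:pos} estimates the latent positions, and Section~\ref{app:vmf} computes the critical dimension.

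\section{Proof of Theorem~\ref{thm:main}(a)}\label{app:lost}

Two interlaced pairs of confusable jumps allow two segments of the trajectory to be exchanged, as interlaced repeats do in sequence assembly~\cite{Ukk}. We show that such exchanges are available evenly throughout the trajectory, and that this leaves no information on arrival times. Write $\beta=\beta(K)$. The hypothesis implies $\ell=o(n)$ and $n^2\beta\to\infty$.

\paragraph{Step 1: A weight on pairs of jumps.}
Let $\nu=K\cdot\pi^{\otimes2}$ be the law of a jump. For $e=(x,y)$ and $e'=(x',y')$, put
\[
P=K(x,y)K(x',y'),\qquad Q=K(x,y')K(x',y),\qquad w_0(e,e')=1\wedge(Q/P),
\]
with $w_0=0$ when $P=0$. Then $\int w_0\,d\nu^{\otimes2}=\int P\wedge Q\leq\beta$. By Markov's inequality, the set
\[
G=\Big\{e:\int w_0(e,e')\,\nu(de')\leq4\sqrt\beta\Big\}
\]
satisfies $\nu(G^c)\leq\sqrt\beta/4$. The kernel $\sqrt K\mathbf 1_{G^c}$ thus has $\|\cdot\|_4\leq\|\cdot\|_2\leq\beta^{1/4}/2$, and the triangle inequality gives $\|\sqrt K\mathbf 1_G\|_4\geq\beta^{1/4}/2$. In other words,
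\[
\int\chi\sqrt{PQ}\geq\beta/16,
\]
where $\chi$ is the indicator that $(x,y),(x',y'),(x,y'),(x',y)$ all lie in $G$.

Let $w=\chi w_0$ and $\bar w=\int w\,d\nu^{\otimes2}$. The weight $w$ is symmetric, and $Pw=\chi\,(P\wedge Q)$ is invariant under the exchange of $y$ and $y'$. We claim that, for a universal $c>0$,
\begin{equation}\label{eq:w}
\sup_e\int w(e,e')\,\nu(de')\leq4\sqrt\beta,\qquad\bar w\geq\frac{c\beta}{\log n}.
\end{equation}
The first bound holds by construction. For the second, let $r=6\log n$. The region $|\log(P/Q)|>r$ contributes at most $2n^{-3}\leq\beta/32$ to $\int\chi\sqrt{PQ}$. On the rest we use an elementary comparison of the type studied in~\cite{AY}. For fixed $x,x'$ we can write $\chi\sqrt{PQ}=m(y)m(y')$ with $m\geq0$. Where this is positive, $\log(P/Q)=\phi(y)-\phi(y')$ with $\phi=\log(K(x,\cdot)/K(x',\cdot))$. Put $m_j=\int m\mathbf 1_{\lfloor\phi\rfloor=j}$. Integrating in $y,y'$, we get
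\[
\int_{|\log(P/Q)|\leq r}\chi\sqrt{PQ}\leq\sum_{|j-j'|\leq r+1}m_jm_{j'}\leq(2r+3)\sum_jm_j^2\leq2(2r+3)\int\chi\,(P\wedge Q).
\]
The last step uses $\sqrt{PQ}\leq2(P\wedge Q)$ when $|\log(P/Q)|\leq1$. Integrating in $x,x'$ proves \eqref{eq:w}.

\paragraph{Step 2: Equidistribution.}
With $e_i=(X_i,X_{i+1})$, define the random measure
\[
\mu_n=\frac1{n^2\bar w}\sum_{j-i>\ell}w(e_i,e_j)\,\delta_{(i/n,\,j/n)}.
\]
By decoupling, $\E w(e_i,e_j)=\bar w$ up to a negligible term. For the covariance of $w(e_i,e_j)$ and $w(e_{i'},e_{j'})$ there are three cases, in which we ignore negligible terms.
\begin{itemize}
\item If the four indices are more than $\ell$ apart, the covariance vanishes.
\item There are $\mathcal O(n^3\ell)$ other quadruples in which some index is more than $\ell$ away from the other three. Integrating the corresponding jump first and using \eqref{eq:w}, the expected product is at most $4\sqrt\beta\,\bar w$.
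\item There remain $\mathcal O(n^2\ell^2)$ quadruples. Since $w\leq1$, the expected product is at most $\bar w$.
\end{itemize}
For every bounded $\psi\geq0$, it follows that
\[
\operatorname{Var}\Big(\int\psi\,d\mu_n\Big)=\mathcal O\Big(\frac{\ell\log n}{n\sqrt\beta}+\frac{\ell^2\log n}{n^2\beta}\Big)\longrightarrow0.
\]
Hence $\mu_n$ converges weakly in probability to Lebesgue measure on $\{0\leq s\leq t\leq1\}$, and its mass converges in $L^2$. Now define
\[
\Lambda_n=\frac1{(n^2\bar w)^2}\sum w(e_i,e_j)\,w(e_{i'},e_{j'})\,\delta_{(i,i',j,j')/n},
\]
the sum being over $1\leq i<i'<j<j'<n$ with $j-i>\ell$ and $j'-i'>\ell$. Up to the order of coordinates, this is the restriction of $\mu_n\otimes\mu_n$ to interlaced pairs. It therefore converges weakly in probability to Lebesgue measure on the simplex $\Sigma=\{0\leq s_1\leq\dots\leq s_4\leq1\}$, and its mass is uniformly integrable.

\paragraph{Step 3: Exchanging segments.}
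The joint density of $(Y,\sigma)$ is $\frac1{n!}\prod_tK(Y_{\sigma^{-1}(t)},Y_{\sigma^{-1}(t+1)})$. Given a quadruple as above, keep $Y$ fixed and list the nodes in the new order
\[
(0,i],\quad(j,j'],\quad(i',j],\quad(i,i'],\quad(j',n].
\]
This exchanges the targets of $e_i$ and $e_j$, exchanges the targets of $e_{i'}$ and $e_{j'}$, and keeps all other jumps. The move is undone by the quadruple $(i,\,i+j'-j,\,i+j'-i',\,j')$, which satisfies the same constraints. We obtain an involution on pairs (order, quadruple). By the invariance of $Pw$, it preserves the product of the density and the weight $w(e_i,e_j)w(e_{i'},e_{j'})$.

Let $U$ be a set of nodes computed from $Y$ and independent randomness, and let $h_n(t)$, for $t\in(0,1]$, be the indicator that $\sigma^{-1}(\lceil nt\rceil)\in U$. For $s\in\Sigma$, let $T_s$ be the measure-preserving map of $(0,1]$ that exchanges the segments $(s_1,s_2]$ and $(s_3,s_4]$, translating the segment between them accordingly. The move does not change $U$, so it replaces $h_n$ by $h_n\circ T_s^{-1}$ with $s=(i,i',j,j')/n$. For $\psi\in L^2([0,1]^2)$, write $\psi_s(t,t')=\psi(T_st,T_st')$. The involution gives
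\begin{equation}\label{eq:balance}
\E\int\langle\psi_s-\psi,\;h_n\otimes h_n\rangle\,\Lambda_n(ds)=0.
\end{equation}

\paragraph{Conclusion.}
The map $s\mapsto\psi_s$ is continuous from $\Sigma$ to $L^2$. This is clear for continuous $\psi$ and extends by density. The integrands in \eqref{eq:balance} are thus uniformly bounded and equicontinuous in $s$. By Step 2, replacing $\Lambda_n$ by Lebesgue measure changes the left side by $o(1)$.

Let $F$ be a weak limit point in $L^2$ of $F_n=\E[h_n\otimes h_n]$. Then $\int_\Sigma\langle\psi_s-\psi,F\rangle\,ds=0$ for every $\psi$. Taking $\psi=F$ and using $\|F_s\|_{L^2}=\|F\|_{L^2}$ gives $\int_\Sigma\|F_s-F\|_{L^2}^2\,ds=0$. By continuity, $F_s=F$ for all $s\in\Sigma$.

The maps $T_s$ include all transpositions of two cells of the regular grid of mesh $1/k$. So $F$ has the same average on all off-diagonal squares of this grid. Letting $k\to\infty$ shows that $F$ is constant. As this holds for every limit point, for every interval $I$ we have
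\[
\E\Big(\int_Ih_n-|I|\int_0^1h_n\Big)^2=\big\langle F_n,(\mathbf 1_I-|I|)^{\otimes2}\big\rangle\longrightarrow0.
\]
Applying this to $U=\{v:\hat\sigma(v)\leq tn\}$ for each $t\in[0,1]$ proves that the history is lost.\qed

\section{Proof of Lemma~\ref{lem:prob}}\label{app:prob}

Put $\theta=n^{-1/2-\epsilon/4}$, so that $\beta(K_\iota)^{1/4}\leq\theta$. Fix an obstruction with shapes $(S_1,S_2)$, and attach a variable $x_z\in E$ to each of its points. Denote by $\mathcal I$ the integral to be bounded. Since $\dim S_\iota\leq2N$, negligible changes of the two densities in $L^1$ change $\mathcal I$ negligibly.

\subsection{Combs}

Say the edges are of side $1$. Then $\dim S_1\leq1$ and $\dim S_2\leq N+1$. Let $Z$ be the product, over the $N$ edges, of $K_1$ evaluated at the two variables of the edge in the order of their $1$-times.

On side $1$ the edges are $N$ distinct jumps of the $K_1$-chain. Hence $\E Z^{-1/2}=\langle1,M_1\cdots M_{n-1}1\rangle$, where $N$ of the operators $M_t$ have kernel $\sqrt{K_1}$ and norm at most $\theta$, and the others have kernel $K_1$ and norm $1$. So $\E Z^{-1/2}\leq\theta^N$.

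On side $2$, decoupling lets us take the $x_{a_j}$ independent of each other and of the remaining variables, each with law $\pi$. Then $\E Z=1$.

Split $\mathcal I$ according to whether $Z\leq u:=n^{N(1+\epsilon/4)}$, and apply Markov's inequality on each part. Up to a negligible term,
\[
\mathcal I\leq n\sqrt u\,\theta^N+n^{N+1}/u=n^{1-N\epsilon/8}+n^{1-N\epsilon/4}\leq2n^{-3/2}.
\]

\subsection{Bounding an affinity by operator norms}

Suppose that on each side the points are partitioned into \emph{blocks} at mutual distance at least $\ell/5$. For a block $B$ of side $\iota$, let $g_B$ be the joint density of the $K_\iota$-chain at the $\iota$-times of $B$, viewed as a function of $(x_z)_{z\in B}$. By decoupling and $u\wedge u'\leq\sqrt{uu'}$, we have, up to a negligible term,
\begin{equation}\label{eq:aff}
\mathcal I\leq n^{(\dim S_1+\dim S_2)/2}\,\mathcal A,\qquad\mathcal A:=\int\prod_B\sqrt{g_B}.
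\end{equation}
The product is over the blocks of both sides, and each variable appears in exactly two factors.

Arrange the blocks in successive \emph{stages}. A stage is either one block $B$, with function $\phi=\sqrt{g_B}$, or a pair $(B,C)$ of blocks of opposite sides, with function $\phi=\int\sqrt{g_Bg_C}\,dx_{B\cap C}$. View $\phi$ as the kernel of an operator from the variables shared with earlier stages to those shared with later stages. The norm of this operator is the \emph{cost} of the stage. It is at most $\|\phi\|_2\leq1$.

Integrate the stages one after another. Each acts by its operator on the current function, and as the identity in the variables that it does not involve. Therefore $\mathcal A$ is at most the product of the costs.

Below, an edge \emph{of} a block is an edge of the same side as the block, with both endpoints in it.

\begin{lemma}\label{lem:cost}\
\begin{itemize}
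\item[(i)] A single block costs at most $\theta$ if it has an edge with one endpoint shared with an earlier stage and the other with a later stage.
\item[(ii)] Suppose that $B$ has an edge $(a,b)$ with $a\notin C$ and $b\in C$, and that $C$ has an edge $(a',b')$ with $a'\in B$. Suppose that $b'\notin B$, or that $(a',b')$ is stretched, or that it straddles $a$. Then the pair $(B,C)$ costs at most $\theta^2$ plus a negligible term.
\end{itemize}
\end{lemma}

\begin{proof}
Let $g$ be the density of a pair of random vectors $(U,V)$, and let $(U',V')$ be an independent copy. Then $\|\sqrt g\|_4^4$ is the Hellinger affinity between the laws of $(U,V,U',V')$ and $(U,V',U',V)$. It can only increase when coordinates of $U$ or $V$ are discarded; for finite alphabets this is contained in~\cite[Lemma~8]{CMK}. Consequently,
\begin{equation}\label{eq:dp}
\|\sqrt g\|_4\leq\theta\quad\text{if a coordinate of $U$ and a coordinate of $V$ are consecutive states.}
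\end{equation}
This proves (i).

For (ii) we bound $\|\phi\|_2$. Deleting a point, that is, passing to the marginals of $g_B$ and $g_C$, can only increase this norm. For a point of $B\cap C$ this is the Cauchy--Schwarz inequality, and for any other point it is Minkowski's integral inequality. So we may assume that the only points are $a,b,a',b'$.

If $b'\notin B$, then $\phi(x_a,x_{b'})$ is the kernel of $MM'$. Here $M$ is the square root of the joint density of $x_a$ and $(x_b,x_{a'})$ under $g_B$, and $M'$ is the square root of the joint density of $(x_b,x_{a'})$ and $x_{b'}$ under $g_C$. The points $b$ and $a'$ may coincide, in which case they count once. By \eqref{eq:dp}, $\|MM'\|_2\leq\|M\|_4\|M'\|_4\leq\theta^2$.

Suppose now that $b'\in B$, and look at the times on the side of $B$. Exchange $a'$ and $b'$ if necessary. In the straddling case we can arrange that $a$ separates $b'$ from $b$ and $a'$. In the stretched case we can arrange that $b'$ is at distance at least $\ell/3$ from $a,b,a'$. By the Markov property in the first case and by decoupling in the second,
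\[
g_B=M(x_a;x_b,x_{a'})^2\;r(x_{b'}\mid x_a)
\]
for a conditional density $r$, up to a negligible error in $L^1$. Thus, up to a negligible error in $L^2$,
\[
\phi(x_a)=\int\sqrt{r(x_{b'}\mid x_a)}\,(MM')(x_a,x_{b'})\,dx_{b'}\leq\|(MM')(x_a,\cdot)\|_{L^2}.
\]
The right side has $L^2$ norm $\|MM'\|_2\leq\theta^2$.
\end{proof}

\subsection{Zigzags}

On each side, form blocks by cutting the sorted times at all gaps longer than $10\ell R$. Let $B_k$ be the block that contains $e_k$, on the side of $e_k$. By (Z1), it also contains $b_{k-1}$ and $a_{k+1}$ when these exist.

On each side, every point except possibly $a_1$ and $b_m$ is within $\ell R+1$ of a base. The bases are more than $50\ell R$ apart by (Z2). It follows that $B_1,\dots,B_m$ are distinct and that every block has diameter less than $L$ on its side. It also follows that $\dim S_1+\dim S_2\leq m+2$, and that $\dim S_1+\dim S_2\leq m$ if $a_1$ and $b_m$ are tied. In the lists of stages below, blocks that are not mentioned come last, and negligible terms are omitted.

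\paragraph{Zigzags of length $N$.}
Use the stages $B_1,\dots,B_N$. For $1<k<N$ we have $a_k\in B_{k-1}$ and $b_k\in B_{k+1}$, so Lemma~\ref{lem:cost}(i) gives $\mathcal A\leq\theta^{N-2}$. By \eqref{eq:aff}, $\mathcal I\leq n^{2-(N-2)\epsilon/4}\leq n^{-2}$.

\paragraph{Closed zigzags.}
We show that $\mathcal A\leq\theta^m$. By \eqref{eq:aff} this gives $\mathcal I\leq n^{-m\epsilon/4}$, which completes the proof.
\begin{itemize}
\item If $m\geq4$, use the stages $(B_2,B_1),B_3,\dots,B_{m-2},(B_{m-1},B_m)$. The single blocks cost $\theta$ each. Since $a_{m-1}\in B_{m-2}\neq B_m$, condition (Z4) allows us to apply Lemma~\ref{lem:cost}(ii) to the last pair, with the edges $e_{m-1}$ and $e_m$. The first pair is symmetric.
\item If $m=1$, the edge has stretch larger than $L$, so its endpoints lie in different blocks of the other side. Place $B_1$ between these two blocks.
\item If $m=2$, we may assume by symmetry that $e_1$ has stretch larger than $L$. Then $a_1\notin B_2$, and the pair $(B_1,B_2)$ costs $\theta^2$.
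\item If $m=3$ and $a_1\notin B_2$, use the stages $(B_2,B_3),B_1$. They cost $\theta^2$ and $\theta$, because $b_1\in B_2$ while $a_1$ lies in a later block. The case $b_3\notin B_2$ is symmetric.
\item Finally, let $m=3$ with all points in $B_2$. By (Z5) and symmetry, assume that $e_1$ is stretched. Cut $B_2$ into runs at the gaps longer than $\ell/5$. There are at most six points, so $e_1$ joins two different runs.

A multigraph with two edges and no loop is bipartite. We can therefore colour the runs with two colours so that $e_1$ joins different colours, and so that $e_3$ does too unless it lies within one run. In that last case $e_3$ is not stretched, so it straddles $a_2$ and lies in the run of $e_2$.

Replace $B_2$ by the two colour classes $B$ and $B'$, where $B$ contains $e_2$. By Lemma~\ref{lem:cost}, the stages $(B,B_3),B_1,B'$ cost at most $\theta^2$, $\theta$ and $1$.\qed
\end{itemize}

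\section{Proof of Lemma~\ref{lem:comb}}\label{app:comb}

Let $\mathcal F$ be a consistent family without obstruction. A set $Q$ of points is \emph{compatible} with $P\in\mathcal F$ if $P\cup Q\in\mathcal F$. It is then compatible with every subset of $P$.

Suppose that $|P|\leq D-2$ and that a point $y$ is compatible with $P$. For any side $\iota$ and time $t$, there is a sequence of points starting at $y$, whose $\iota$-times move one by one from $y^\iota$ to $t$, and in which every pair of consecutive points is compatible with $P$. To build it, repeatedly add a point with the next $\iota$-time and drop the previous one. We call this sequence a \emph{walk on side $\iota$}. Whenever it reaches the $\iota$-time of a point of $P$, it is at that point.

\subsection{A local dichotomy}

Near any point, either there is a stretched edge, or the two directions on one side lead to opposite directions on the other side.

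\begin{lemma}\label{lem:dich}
Let $P\in\mathcal F$ with $|P|\leq8N+2$, and let $z\in P$ be such that $I=[z^2-R,z^2+R]\subset[1,n]$. One of the following holds.
\begin{itemize}
\item[(a)] Some stretched edge $(y,y')$ of side $2$, with both $2$-times in $I$ and $|y^1-z^1|\leq\ell R$, is compatible with $P$.
\item[(b)] No stretched edge of side $2$ with both $2$-times in $I$ is compatible with $P$. Moreover, there is $P'\supset P$ in $\mathcal F$, with $|P'|\leq|P|+6N+2$, that contains points $z_-,z_+$ with $2$-times in $I$ such that
\begin{itemize}
\item[(b1)] $z_-^1<z^1-1$ and $z_+^1>z^1+1$;
\item[(b2)] every point $y$ compatible with $P'$ and such that $|y^1-z_+^1|\leq\ell$ has $y^2\in I$.
\end{itemize}
\end{itemize}
The same holds with the sides exchanged.
\end{lemma}

\begin{proof}
Shift the coordinates so that $z=(0,0)$. Suppose that some stretched edge of side $2$ in $I$ is compatible with $P$. Continue it by a walk on side $2$ to $z$, and take the last stretched edge met. At most $R$ steps remain after it, each of stretch at most $\ell$. This gives (a).

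Assume from now on that there is no such edge. Walking to $z$ on side $2$ shows that
\begin{equation}\label{eq:lip}
|y^1|\leq\ell\,|y^2|\qquad\text{for every $y$ compatible with $P$ such that }|y^2|\leq R.
\end{equation}

\emph{Finding a scale without stretched edges.} Let $J_j=\{t:\ell^{7j}\leq|t|\leq\ell^{7j+6}\}\subset I$ for $1\leq j\leq3N$. For $j=1,2,\dots$ in turn, add to the current configuration a compatible stretched edge $(a_j,b_j)$ of side $1$ with $a_j^2\in J_j$, for as long as this is possible.

Suppose that all $3N$ steps succeed. The times $a_j^2$ are more than $2\ell$ apart. So each $b_j^2$ is within $\ell$ of at most one $a_i^2$, and then $i\neq j$. Join $j$ to this $i$. Every subgraph of the resulting graph has at most as many edges as vertices, so the graph is $3$-colourable and has an independent set of size $N$. By \eqref{eq:lip}, the $a_j$ are within $2\ell R\leq L$ of each other in both coordinates. The $N$ selected edges thus form a comb, which is excluded.

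The process therefore stops at some $j$. No stretched edge of side $1$ with an endpoint of $2$-time in $J_j$ is compatible with the current configuration. Put $r=\ell^{7j}$, add two points $u_+,u_-$ with $2$-times $\ell^3r$ and $-\ell^3r$, and call the result $P'$. All walks below are relative to $P'$.

Along a walk on side $1$, a step from a point with $2$-time in $J_j$ changes the $2$-time by at most $\ell$. By induction from $u_\pm$, we obtain the following fact.
\begin{itemize}
\item[($*$)] A walk on side $1$ with at most $\ell r$ steps and with one end at $u_\pm$ has all its $2$-times in $J_j$.
\end{itemize}
Since $0\notin J_j$, walking from $u_\pm$ to $z$ shows that $|u_\pm^1|>\ell r$.

\emph{The times $u_+^1$ and $u_-^1$ have opposite signs.} Otherwise, walk on side $1$ from $u_+$ to $u_-$. By \eqref{eq:lip}, this takes at most $\ell^4r$ steps. Every point $y$ of the walk has $|y^1|>\ell r$, and hence $|y^2|>r$ by \eqref{eq:lip}. By induction, its $2$-time stays in $(r,\ell^3r+\ell^5r]\subset J_j$: each step changes it by at most $\ell$, and such a step cannot cross $[-r,r]$. This contradicts $u_-^2<0$.

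Rename $u_+,u_-$ as $z_+,z_-$ according to the signs of their $1$-times. Then (b1) holds, and (b2) follows from ($*$) applied to a walk from $y$ to $z_+$.
\end{proof}

\subsection{Construction of a zigzag}

Suppose that $\mathcal F$ contains an edge of stretch larger than $L$. Regard it as a zigzag of length one, and let $P$ be the set of its endpoints. We extend the zigzag first to the right and then to the left, always keeping its points in $P\in\mathcal F$. Its length never reaches $N$, since $\mathcal F$ has no obstruction.

If $b_m$ is tied, the right end is finished. Otherwise, say that $e_m$ is of side $1$, and put $z=b_m$. Then $z^2$ is at distance more than $L$ from $1$, from $n$ and from all bases of side $2$. So Lemma~\ref{lem:dich} applies, and any edge of side $2$ with base in $I$ respects (Z2). Also $a_m^2\notin I$. Indeed, either $e_m$ is the initial edge, or $a_m^2$ is within $\ell R+1$ of the base of $e_{m-1}$.
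\begin{itemize}
\item In case (a), append the stretched edge $(y,y')$. Condition (Z1) holds, and we repeat the procedure.
\item In case (b), replace $P$ by $P'$ and walk on side $2$ from $z_-$ to $z_+$. The walk stays in $I$, so it never meets $a_m$ and never has $1$-time $a_m^1=z^1\pm1$. By (b1), one of its edges straddles $a_m$. Append this edge. By \eqref{eq:lip}, both its endpoints are within $\ell R$ of $z$ in both coordinates. So (Z1) holds and the new last point is tied, which finishes the right end.
\end{itemize}
Then treat the left end in the same way, reversing the sequence and each edge. Case (b) occurs at most once at each end. Hence $|P|\leq8N+2$ whenever Lemma~\ref{lem:dich} is applied, and $|P|\leq14N+4\leq D-2$ throughout, so all walks are allowed.

The final zigzag satisfies (Z1)--(Z4). Suppose that (Z5) fails. Then $m=3$, the initial edge is $e_2$, say of side $1$, and case (b) occurred at both of its endpoints. Name these endpoints $z,\tilde z$, with windows $I,\tilde I$ and points $z_+,\tilde z_+$, in such a way that $z_+^1\leq\tilde z_+^1$. The windows are disjoint because $e_2$ has stretch larger than $L$.

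By (b1), $\tilde z^1<z_+^1\leq\tilde z_+^1$. A walk on side $2$ from $\tilde z$ to $\tilde z_+$, relative to the final $P$, stays in $\tilde I$ and has no stretched edge. So it visits a point whose $1$-time is within $\ell$ of $z_+^1$. By (b2), the $2$-time of this point lies in $I$, a contradiction.

Thus the zigzag is closed, and it is an obstruction in $\mathcal F$. This contradiction proves the lemma.\qed

\section{Proof of Proposition~\ref{prop:pos}}\label{app:pos}

The estimator does not use the labels, so we may assume that $\sigma$ is the identity. Take $\tau=\Gamma$ and $\eta=\Gamma^{-4}$. All bounds below hold with probability tending to one.

\paragraph{The estimator.}
Draw independent fair bits $\xi_{ij}=\xi_{ji}$, and let $\widehat T=\frac2{n\zeta_n}(\xi_{ij}A_{i,j})_{i,j}$. Cut its spectrum into pieces at the gaps longer than $1/(2\Gamma)$. We will see that exactly one piece has $d$ eigenvalues. Let $\widehat V\in\mathbb R^{n\times d}$ contain the corresponding orthonormal eigenvectors, and let $\widetilde X_j$ be the projection on the unit ball of the $j$-th row of $\sqrt{n/d}\,\widehat V$. The output is $Z_i/\|Z_i\|$, where
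\[
Z_i=\frac2{n\zeta_n}\sum_{j\neq i}(1-\xi_{ij})A_{i,j}\widetilde X_j.
\]

\paragraph{Step 1: Concentration.}
For any deterministic $\phi$ with $|\phi|\leq1$, outside an event of negligible probability,
\begin{equation}\label{eq:lln}
\max_{i,i'}\Big|\frac1n\sum_j\phi(X_i,X_{i'},X_j)-\int\phi(X_i,X_{i'},y)\,\pi(dy)\Big|\leq n^{-1/3}.
\end{equation}
To prove this, discard the indices $j$ within $\ell$ of $i$ or $i'$, and split the others into residue classes modulo $\ell$. By decoupling, each class may be treated as an i.i.d.\ sample independent of $(X_i,X_{i'})$. Hoeffding's inequality then applies, since $\ell=n^{o(1)}$.

Let $T_n=\frac1n(W(X_i,X_j))_{i,j}$. The matrix Bernstein inequality~\cite{Tropp} states that independent centred symmetric $n\times n$ matrices $M_k$, with $\|M_k\|\leq b$ and $\|\sum_k\E M_k^2\|\leq v$, satisfy $\mathbb P(\|\sum_kM_k\|\geq t)\leq2n\exp(-t^2/(2v+2bt/3))$. Applied conditionally on the positions, with $b=v=2/(n\zeta_n)$, it gives
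\[
\|\widehat T-T_n\|=\mathcal O\big(\sqrt{\log n/(n\zeta_n)}\big)\leq\eta/2.
\]

\paragraph{Step 2: The spectrum.}
Define $\Psi:\mathbb R^n\to L^2(\pi)$ by $\Psi u=n^{-1/2}\sum_iu_iW(X_i,\cdot)$. Two applications of \eqref{eq:lln} give $\|T_n^3-\Psi^*\TW\Psi\|\leq2n^{-1/3}$.

The operator $G=\Psi\Psi^*$ has kernel $\frac1n\sum_iW(X_i,x)W(X_i,y)$. Applying \eqref{eq:lln} for each fixed $(x,y)$, integrating, and using Markov's inequality gives $\|G-\TW^2\|_2\leq n^{-1/4}$. Positive operators satisfy $\|G^{1/2}-G'^{1/2}\|\leq\|G-G'\|^{1/2}$~\cite[Section~X.1]{Bhatia}, so
\[
\|G^{1/2}\TW G^{1/2}-\TW^3\|\leq2n^{-1/8}.
\]
By the polar decomposition of $\Psi$, the operators $G^{1/2}\TW G^{1/2}$ and $\Psi^*\TW\Psi$ have the same nonzero eigenvalues.

Now apply Weyl's inequality, take cube roots, and use Step 1. The positive eigenvalues of $\widehat T$ and of $\TW$, sorted and padded with zeros, are matched within $\eta/2+\mathcal O(n^{-1/24})\leq\eta$. The same holds for the negative eigenvalues.

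Since $p_k^*\to0$, we have $|p_1^*|\geq\Delta^*\geq1/\Gamma$. The $d$ eigenvalues matched with $p_1^*$ therefore form one piece, and all others are at distance at least $1/(2\Gamma)$ from $p_1^*$.

No other piece has size $d$. Indeed, $\sum_kd_k(p_k^*)^2\leq1$, so at least $n-\eta^{-2}>d$ eigenvalues lie in $[-2\eta,2\eta]$, all in the same piece. Any other piece is a union of complete sets of $d_k$ eigenvalues matched with some $p_k^*$, $k\neq1$. Its size is $1$ or larger than $d$.

\paragraph{Step 3: The eigenvectors.}
Let $V^*$ have rows $\sqrt{d/n}\,X_i^\top$. The coordinate functions are eigenfunctions of $\TW$ for $p_1^*$, so \eqref{eq:lln} gives
\[
\|V^{*\top}V^*-\mathrm{Id}\|_2\leq d^2n^{-1/3},\qquad\|(T_n-p_1^*)V^*\|_2\leq dn^{-1/3}.
\]
Thus $\|(\widehat T-p_1^*)V^*\|_2\leq\sqrt d\,\eta$. By Step 2, $\|(\mathrm{Id}-\widehat V\widehat V^\top)V^*\|_2\leq\delta:=2\Gamma\sqrt d\,\eta$, and $\delta\to0$.

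The matrix $Q=\widehat V^\top V^*$ then satisfies $\|Q^\top Q-\mathrm{Id}\|_2\leq\delta^2+d^2n^{-1/3}\leq\delta$. Its orthogonal polar factor $O$ has $\|Q-O\|_2\leq\delta$, and so $\|\widehat VO-V^*\|_2\leq2\delta$. Projection on the unit ball is a contraction, hence
\begin{equation}\label{eq:rms}
\frac1n\sum_j\|\widetilde X_j-OX_j\|^2\leq4\delta^2/d=16\,\Gamma^{-6}.
\end{equation}

\paragraph{Conclusion.}
Condition on the positions, on $\xi$ and on $\widehat T$. The entries $A_{i,j}$ with $\xi_{ij}=0$ are still independent Bernoulli variables. Bernstein's inequality in each coordinate, followed by \eqref{eq:rms}, gives uniformly in $i$
\begin{align*}
Z_i&=\frac2n\sum_{j\neq i}(1-\xi_{ij})W(X_i,X_j)\widetilde X_j+\mathcal O(\Gamma^{-4})\\
&=O\cdot\frac2n\sum_{j\neq i}(1-\xi_{ij})W(X_i,X_j)X_j+\mathcal O(\Gamma^{-3}).
\end{align*}
By Hoeffding's inequality in $\xi$ and by \eqref{eq:lln}, the last average equals $p_1^*X_i+\mathcal O(n^{-1/4})$, uniformly in $i$. Since $|p_1^*|\geq1/\Gamma$, we obtain $Z_i/\|Z_i\|=\operatorname{sign}(p_1^*)\,OX_i+\mathcal O(\Gamma^{-2})$.\qed

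\section{Proof of Corollary~\ref{cor:vmf}}\label{app:vmf}

\paragraph{Assumption B.}
The function $\log K$ is $ad$-Lipschitz in the geodesic distance, and $K\leq e^{2ad}$. By the Funk--Hecke formula, the eigenvalues of $K$ are the ratios of modified Bessel functions $I_{k+d/2-1}(ad)/I_{d/2-1}(ad)$, which are positive and decreasing in $k$. The eigenvalue for $k=1$ is $\E r_2$, which tends to $\rho$ by Laplace's method. Hence $\|K^{t+1}(x,\cdot)-1\|_{L^2}\leq(\E r_2)^te^{ad}$, and the mixing time is $\mathcal O(d)$. Assumption B thus holds with $\Gamma$ of order $\log n$.

For the Heaviside envelope, $p_0^*=1/2$ and $p_1^*=\int_0^1tf_0(t)\,dt$ is of order $d^{-1/2}$. For $k\geq2$ we have $|p_k^*|\leq d_k^{-1/2}=\mathcal O(1/d)$. So $\Delta^*$ is of order $d^{-1/2}$, which is larger than $1/\log n$.

\paragraph{Computation of $\beta(K)$.}
Let $G$ be the Gram matrix of four independent uniform points. Its density on the set of correlation matrices is proportional to $(\det G)^{(d-5)/2}$. By \eqref{eq:beta},
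\[
\beta(K)=\frac{\E\exp\big(\frac{ad}2(G_{12}+G_{23}+G_{34}+G_{41})\big)}{\big(\E\exp(ad\,G_{12})\big)^2}.
\]
Laplace's method gives
\[
-\frac1d\log\beta(K)\longrightarrow2\Phi(a)-\max_G\Big\{\frac a2(G_{12}+G_{23}+G_{34}+G_{41})+\frac12\log\det G\Big\},
\]
where $\Phi(a):=\max_t\{at+\frac12\log(1-t^2)\}$. This last maximum is attained at $t=\rho$, so $2\Phi(a)=\frac{2\rho^2}{1-\rho^2}+\log(1-\rho^2)$.

The function of $G$ is strictly concave and invariant under the symmetries of the $4$-cycle. Its maximiser is therefore circulant, with first row $(1,u,v,u)$ and determinant $(1-v)^2((1+v)^2-4u^2)$. The equations for a critical point are
\[
2u^2=v(1+v),\qquad a=\frac{2u}{1-v^2}.
\]
They give $a^2=2v/((1-v)^2(1+v))$, which has one solution in $(0,1)$ because the right side increases from $0$ to $\infty$. The maximum equals $\frac{2v}{1-v}+\frac12\log((1-v)^3(1+v))$. Hence $\beta(K)=e^{-dJ(\rho)+o(d)}=n^{-cJ(\rho)+o(1)}$, and the corollary follows from Theorem~\ref{thm:graph}.

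Finally, the nonnegative symmetric kernel $\sqrt K$ has constant row integrals, so its operator norm is $\int\sqrt K$. Thus $\beta(K)\leq(\int\sqrt K)^2$, which gives $J(\rho)\geq\Phi(a)-2\Phi(a/2)$. This is positive because $\Phi$ is strictly convex and $\Phi(0)=0$.\qed

\end{document}
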